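# The Hellinger Hausdorff measure satisfies Minkowski's determinant inequality up to the sharp factor $2+4/s$

Claude

*Autonomous unpublished manuscript*

**Abstract**

When independent regular experiments with a $k$-dimensional parameter are combined, the $\frac2k$-th power of Jeffreys' density is superadditive. We ask what remains of this for the $s$-dimensional Hausdorff measure w.r.t. Hellinger distance, which extends Jeffreys' prior to non-regular families. Take $m$ dominated, identifiable, measurably parametrized experiments whose product has σ-finite Hausdorff measure, and let $w_i$ be the density of the measure of the $i$-th experiment w.r.t. that of the product. We prove $\sum_i w_i^{2/s}\le 2+4/s$. For every real $s>0$ this is the best constant independent of $m$. For two experiments the best constant tends to $1+2/\pi$ as $s\to\infty$. For Kullback-Leibler distance the trivial bound $m$ cannot be improved. We also construct an exactly superadditive extension of Jeffreys' prior whose ratio to Hausdorff measure has the least possible bound. The proofs rest on an extremal problem for random vectors in Hilbert space.

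*Keywords:* Hausdorff measure, Jeffreys' prior, product experiment, Minkowski's determinant inequality, Hellinger distance, Kullback-Leibler distance

*AMS classification numbers:* 28A78, 62B15, 62F15

## 1 Introduction

Let $\mathcal F_i=\{P_{i,\vartheta}\mid\vartheta\in\Theta\}$, $1\le i\le m$, be statistical experiments with a common parameter set. Performing them independently gives the product experiment $\mathcal F=\{\bigotimes_iP_{i,\vartheta}\mid\vartheta\in\Theta\}$. In the regular case $\Theta\subset\mathbb R^k$ the Fisher information matrices add up, $I=\sum_iI_i$. Minkowski's determinant inequality (cf. [6, Section 7.8]) then gives
$$\sum_{i=1}^m\big(\sqrt{\det I_i}\big)^{2/k}\le\big(\sqrt{\det I}\big)^{2/k}.\tag{1.1}$$
Doster [2], using Kirchheim's area formula [8], identified Jeffreys' prior $\sqrt{\det I}\,d\vartheta$ with a multiple of the Hausdorff measure w.r.t. Hellinger distance. He obtained a corresponding result for Kullback-Leibler distance. Hausdorff measures need no derivatives and exist in every real dimension $s>0$. So one can ask whether they accumulate over independent experiments as Jeffreys' prior does.

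Let $w_i$ be the density of the $s$-dimensional Hellinger Hausdorff measure of $\mathcal F_i$ w.r.t. that of $\mathcal F$, which we assume to be σ-finite. Then (1.1) reads $\sum_iw_i^{2/s}\le1$, whereas monotonicity gives only $\sum_iw_i^{2/s}\le m$. Under the standing conditions of section 3 we show that the best constant $C(s,m)$ satisfies
$$\sup_mC(s,m)=2+\frac4s,\qquad 1+\frac2\pi\le C(s,2)\le\Big(1+\frac2s\Big)\Big(1+\frac2\pi\Big),$$
and that $C(s,m)=m$ for $m\le1+2/s$ (cf. theorem 3.2). Thus (1.1) fails in every dimension, but only by a factor independent of the number of experiments. For Kullback-Leibler distance no such factor exists. In theorem 3.3 we restore (1.1) by using variances in place of diameters. We do not determine $C(s,m)$ exactly for fixed $s$ and fixed $m>1+2/s$.

Lê [9] considered Hausdorff measures on singular models and their monotonicity under Markov kernels. Hellinger information for non-regular models, an additive quantity whose definition presupposes a local power law for the distance, is studied in [13] and [10]. We assume no local expansion.

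The geometric form of our question compares the measure of a set with the measures of its projections. For rectifiable sets of dimension one the Pythagorean inequality with constant 1 is classical (cf. [4, 3.2.27]). As we recall it, its status for general plane sets was a motive for Gillespie's linear measure [11], and we claim no novelty for its mere failure in the plane. We know of no earlier bound that is independent of the number of projections. Corollary 2.9 gives the sharp one for $s\le2$; for lengths the constant is 6.

## 2 Hausdorff measures with respect to a sum of distances

For a map $f:\Theta\times\Theta\to[0,\infty]$ put $\operatorname{diam}_f(A)=\sup_{A\times A}f$. As in [2], $\mathcal H^{\alpha,f}_\delta(E)$ is the infimum of $\sum_j\operatorname{diam}_f(A_j)^\alpha$ over countable coverings of $E$ by sets of $f$-diameter at most $\delta$, and $\mathcal H^{\alpha,f}=\sup_\delta\mathcal H_\delta^{\alpha,f}$. In particular $\mathcal H^{s,d}=\mathcal H^{s/2,d^2}$. We fix $s>0$ and write
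$$\kappa:=2+\frac4s .$$

Let $\Theta$ be a standard Borel space. A *Hilbert distance* on $\Theta$ is a metric $d(\vartheta,\vartheta')=\|\Phi(\vartheta)-\Phi(\vartheta')\|$, where $\Phi$ is an injective Borel map into a separable Hilbert space. By the Lusin-Souslin theorem (cf. [7, 15.2]) $\Phi$ is a Borel isomorphism onto a Borel set. Hence all Hilbert distances have the same Borel sets, and finite Borel measures are inner regular w.r.t. $d$-compact sets. We shall compare Hilbert distances $d_1,\dots,d_m,d$ under the following condition.

**S:** The measure $\mathcal H^{s,d}$ is σ-finite, and for each $t>1$ there is a $\delta>0$ such that $\sum_id_i^2\le t\,d^2$ on $\{d\le\delta\}$.

It implies $\mathcal H^{s,d_i}\le\mathcal H^{s,d}$, so the densities $w_i:=d\mathcal H^{s,d_i}/d\mathcal H^{s,d}$ exist and take values in $[0,1]$.

The first lemma is a standard form of the upper density theorem (cf. [4, 2.10.18]).

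**Lemma 2.1** *Let $d$ be a Hilbert distance, $E$ a Borel set with $\mathcal H^{s,d}(E)<\infty$, $t>1$ and $\eta>0$. There are $\delta>0$ and a Borel set $E'\subset E$ with $\mathcal H^{s,d}(E\setminus E')<\eta$ such that $\mathcal H^{s,d}(B)\le t\operatorname{diam}_d(B)^s$ for all Borel sets $B\subset E'$ of diameter at most $\delta$.*

*Proof:* Write $\mathcal H=\mathcal H^{s,d}$. Take a maximal disjoint family of Borel sets $B_j\subset E$ of diameter at most $\delta$ with $\mathcal H(B_j)>t\operatorname{diam}(B_j)^s$. It is countable. Let $U$ be its union. By maximality $E'=E\setminus U$ has the required diameter property. Moreover $\mathcal H_\delta(E)\le\mathcal H(E')+\mathcal H(U)/t$. Therefore $(1-1/t)\mathcal H(U)\le\mathcal H(E)-\mathcal H_\delta(E)$, which tends to $0$ with $\delta$. ∘

**Definition 2.2** *Let $c\in[0,\infty)^m$ and $\varepsilon\ge0$. A $(c,\varepsilon)$-pattern is a compactly supported random vector $Z=(Z_1,\dots,Z_m)$ in an orthogonal sum of Hilbert spaces such that*
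$$c_i\,P(Z_i\in B)^{2/s}\le\operatorname{diam}(B)^2+\varepsilon\tag{2.1}$$
*for all $i$ and all Borel sets $B$. Its size is the squared diameter of its support. The vector $c$ is feasible if for every $\varepsilon>0$ there is a $(c,\varepsilon)$-pattern of size at most $1+\varepsilon$. We put $M(s,m):=\sup\{\sum_ic_i\mid c\text{ feasible}\}$.*

The feasible vectors form a closed subset of $[0,1]^m$. We write $\operatorname{Var}Z=E\|Z-EZ\|^2=\frac12E\|Z-Z'\|^2$, where $Z'$ is an independent copy of $Z$.

**Lemma 2.3** *If a bounded random vector $Z_i$ satisfies (2.1), then $c_i\,\frac s{s+2}\le4\operatorname{Var}Z_i+\varepsilon$.*

*Proof:* Let $q$ be the quantile function of $\|Z_i-EZ_i\|$. The closed ball of radius $q(u)$ around $EZ_i$ has probability at least $u$. Thus $c_iu^{2/s}\le4q(u)^2+\varepsilon$. Now integrate over $0<u<1$. ∘

**Lemma 2.4** *Let $Z$ be a $(c,\varepsilon)$-pattern of size $G$ and let $\eta>\varepsilon$. For all large $N$ there is a map $x=(x_1,\dots,x_m)$ from $\{1,\dots,N\}$ into a sum of Euclidean spaces such that*

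(i) *each $x_i$ is injective, and $\operatorname{diam}(x_i(S))^2\ge c_i(|S|/N)^{2/s}$ whenever $|S|\ge2$;*

(ii) *$\|x(a)-x(b)\|^2\le G+m\eta$ for all $a,b$;*

(iii) *the mean of $\|x(a)-x(b)\|^2$ over the pairs $a\ne b$ is at most $2\operatorname{Var}Z+(m+1)\eta$.*

*In particular $c/(G+m\eta)$ is feasible.*

*Proof:* Divide the support of $Z$ into finitely many Borel cells of diameter at most $\zeta$, and let $z(1),z(2),\dots$ be independent copies of $Z$. By the law of large numbers we can fix a realization in the support with two properties for all large $N$. Each cell $Q$ contains at most $(1+\zeta)NP(Z\in Q)$ of the first $N$ points, and their mean squared distance is at most $2\operatorname{Var}Z+\eta$.

Let $\Delta=\operatorname{diam}z_i(S)$. The closed $\zeta$-neighbourhood of $z_i(S)$ contains $Z_i$ with probability at least $|S|/((1+\zeta)N)$. Since $\Delta^2\le G$, for small $\zeta$ we get
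$$c_i(|S|/N)^{2/s}\le(1+\zeta)^{2/s}\big((\Delta+2\zeta)^2+\varepsilon\big)\le\Delta^2+\eta .$$
Put $x_i(a)=(z_i(a),\sqrt{\eta/2}\,e_a)$ with orthonormal vectors $e_a$. This adds $\eta$ to each squared distance between different indices in each component, and (i) to (iii) follow.

If $J$ is uniform on $\{1,\dots,N\}$, then $x(J)$ is a $(c,N^{-2/s}\max_ic_i)$-pattern. Rescaling and letting $N\to\infty$ gives the last assertion. ∘

The next construction is stated for generalized distances, because it will also serve for Kullback-Leibler distance.

**Lemma 2.5** *Let $N_n\ge2$ be integers with $N_n\to\infty$. Let $g_i^n\ge0$ be functions on $\{1,\dots,N_n\}^2$ which vanish on the diagonal and satisfy*
$$\operatorname{diam}_{g_i^n}(S)\ge c_i(|S|/N_n)^{2/s}\quad(|S|\ge2),\qquad\limsup_{n\to\infty}\ \max_{a,b}\sum_{i=1}^mg_i^n(a,b)\le1 .$$
*On $\Theta=\prod_n\{1,\dots,N_n\}$ let $\nu$ be the uniform product measure. Put $r_0=1$, $r_n=(N_1\cdots N_n)^{-1/s}$ and*
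$$f_i(\vartheta,\vartheta')=\sum_{n\ge1}r_{n-1}^2\,g_i^n(\vartheta_n,\vartheta_n'),\qquad f=\sum_if_i .$$
*Then $c_i^{s/2}\nu\le\mathcal H^{s/2,f_i}\le\mathcal H^{s/2,f}\le\nu$ on the Borel sets.*

*Proof:* Let $A$ contain at least two points. Let $n$ be the first coordinate which is not constant on $A$, and let $S$ be its set of values on $A$. Then $A$ lies in a union of cylinders of total measure $p=r_{n-1}^s|S|/N_n$, and
$$\operatorname{diam}_{f_i}(A)\ge r_{n-1}^2\operatorname{diam}_{g_i^n}(S)\ge c_ip^{2/s}.$$
As $\nu$ has no atoms, summation over a covering yields the first inequality. The second follows from $f_i\le f$.

A cylinder of level $n$ has measure $r_n^s$. Its $f$-diameter is at most $(1+o(1))\sum_{l\ge n}r_l^2=(1+o(1))r_n^2$. Covering by small cylinders proves the third inequality for cylinders. It extends to open sets by subadditivity and to Borel sets by outer regularity of $\nu$. ∘

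We can now reduce the comparison of Hausdorff measures to patterns.

**Proposition 2.6**

(a) *Under condition S the vector $(w_1^{2/s},\dots,w_m^{2/s})$ is feasible $\mathcal H^{s,d}$-almost everywhere.*

(b) *If $c$ is feasible, there are a Cantor space $\Theta$, a probability measure $\nu$ on $\Theta$ and continuous injective maps $\varphi_i:\Theta\to\ell^2$ such that the associated distances $d_i$ and $d=(\sum_id_i^2)^{1/2}$ satisfy $c_i^{s/2}\nu\le\mathcal H^{s,d_i}\le\mathcal H^{s,d}\le\nu$.*

*Proof:* (a) Write $\lambda=\mathcal H^{s,d}$ and suppose the assertion fails. The feasible set is closed. So there are rational numbers $b_i\ge0$ and a Borel set $E$ with $0<\lambda(E)<\infty$ such that $w_i\ge b_i$ on $E$ and $c:=(b_i^{2/s})_i$ is not feasible.

Fix $t>1$ and apply lemma 2.1 to each $d_i$ with $b_i>0$. We obtain $\delta>0$ and $E'\subset E$ with $\lambda(E')>0$ such that
$$b_i\lambda(B)\le t\operatorname{diam}_{d_i}(B)^s$$
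for all $i$ and all Borel sets $B\subset E'$ of $d_i$-diameter at most $\delta$.

There are arbitrarily fine coverings of $E'$ by Borel subsets $A_j$ with $\sum_j\operatorname{diam}_d(A_j)^s<t\lambda(E')$. Hence there are arbitrarily small $D>0$ and Borel sets $A\subset E'$ with $\operatorname{diam}_d(A)\le D$ and $D^s<t\lambda(A)$. By inner regularity we may take $A$ to be $d$-compact.

Let $\vartheta$ have law $\lambda|_A/\lambda(A)$ and put $Z_i=\Phi_i(\vartheta)/D$, where $\Phi_i$ defines $d_i$. For small $D$, condition S shows that $Z$ has compact support and size at most $t$. Further,
$$b_iP(Z_i\in B)\le\frac{tD^s\operatorname{diam}(B)^s}{\lambda(A)}\le t^2\operatorname{diam}(B)^s .$$
So $Z$ is a $(t^{-4/s}c,0)$-pattern. Letting $t\downarrow1$ shows that $c$ is feasible, a contradiction.

(b) Apply lemma 2.4 with $\eta=2/n$ to a $(c,1/n)$-pattern of size at most $1+1/n$. This gives a map $x^n$ on $N_n>n$ indices, and after a translation $x^n(1)=0$. Use lemma 2.5 with $g_i^n(a,b)=\|x_i^n(a)-x_i^n(b)\|^2$. The maps $\varphi_i(\vartheta)=(r_{n-1}x_i^n(\vartheta_n))_{n\ge1}$ are continuous and injective, and $d_i^2=f_i$. ∘

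It remains to estimate $M(s,m)$. Concentration of measure provides vectors which are feasible in all dimensions at once.

**Lemma 2.7** *Let $\psi=(\psi_1,\dots,\psi_m)$ map a finite set $X$ onto a set of diameter at most $1$ in a sum of Hilbert spaces. Suppose there are permutations $\alpha_i$ of $X$ with $\|\psi_i(x)-\psi_i(\alpha_ix)\|^2\ge c_i$ for all $x$ and $i$. Then $c$ is feasible for every $s>0$.*

*Proof:* Let $\xi$ be uniform on $X^l$ and put $Z_i=l^{-1/2}(\psi_i(\xi_j))_{j\le l}$. Then $Z$ has size at most $1$, and $c_i\le1$. Given $\varepsilon>0$ and $B$, let $S=\{Z_i\in B\}\subset X^l$. If $P(S)\le\eta:=\varepsilon^{s/2}$, then (2.1) is trivial.

Otherwise let $h$ be the Hamming distance to $S$. The Efron-Stein inequality gives $\operatorname{Var}h\le l$ (cf. [1, Corollary 3.2]). Let $\alpha_i$ act coordinatewise, and let $D$ be the minimum of $h$ on $\alpha_iS$. Both $S$ and $\alpha_iS$ have probability at least $\eta$, so $\operatorname{Var}h\ge\eta^2D^2$. Thus there are $\xi,\xi'\in S$ with $\xi_j'=\alpha_i\xi_j$ for all but $\sqrt l/\eta$ indices. Consequently $\operatorname{diam}(B)^2\ge c_i-1/(\eta\sqrt l)$, which yields (2.1) for large $l$. ∘

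**Proposition 2.8**

(a) *$M(s,m)\le\kappa$ for all $m$, and $M(s,m)\to\kappa$ as $m\to\infty$.*

(b) *If $m\le1+2/s$, then $(1,\dots,1)$ is feasible and $M(s,m)=m$.*

(c) *$1+\frac2\pi\le M(s,2)\le(1+\frac2s)(1+\frac2\pi)$.*

*Proof:* (a) A pattern of size $G$ has $\sum_i\operatorname{Var}Z_i=\operatorname{Var}Z\le G/2$. Lemma 2.3 therefore gives $\frac s{s+2}\sum_ic_i\le2$ for feasible $c$, which is the upper bound.

For the converse take an integer $l\ge s$. Let $Y$ have density proportional to $|y|^{s-l}$ on the ball of radius $\frac12$ in $\mathbb R^l$, so that
$$P(|Y|\le r)=(2r)^s\quad(0\le r\le\tfrac12),\qquad2\operatorname{Var}Y=1/\kappa .$$
By the isodiametric inequality (cf. [4, 2.10.33]) a Borel set $B$ has at most the volume of the centred ball of the same diameter. The density is radially nonincreasing, so this ball has at least the probability of $B$. Hence
$$P(Y\in B)\le\operatorname{diam}(B)^s,\tag{2.2}$$
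and $Y$ is a $(1,0)$-pattern with one component.

For $\eta>0$ and large $N$, lemma 2.4 gives points $x(1),\dots,x(N)$ with property (i) and mean squared distance $\gamma\le1/\kappa+2\eta$. Index $m=N!$ components by the permutations $\tau$ of $\{1,\dots,N\}$. Put $Z_\tau=x(\tau J)$ with $J$ uniform. For $a\ne b$ we have
$$\sum_\tau\|x(\tau a)-x(\tau b)\|^2=m\gamma .$$
So $Z$ is a $((1,\dots,1),N^{-2/s})$-pattern of size $m\gamma$. The last assertion of lemma 2.4 gives $M(s,N!)\ge1/(\gamma+2N^{-2/s})$. Let $N\to\infty$ and then $\eta\to0$. Since zero components may be appended, $M(s,m)$ is nondecreasing in $m$, and (a) follows.

(b) Let $(T_1,\dots,T_m,T_0)$ have the Dirichlet distribution with parameters $\frac s2,\dots,\frac s2,1-(m-1)\frac s2$. If the last parameter vanishes, take $T_0=0$. For $i\ge1$ the variable $T_i$ has the Beta$(\frac s2,1)$ distribution, that is $P(T_i\le u)=u^{s/2}$. Let $U$ be independent of the $T_i$ and uniform on the unit sphere of $\mathbb R^l$. Then $Z_i=\frac12\sqrt{T_i}\,U$ has the law of $Y$, and $\|Z\|\le\frac12$. By (2.2), $Z$ is a $((1,\dots,1),0)$-pattern of size at most $1$.

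(c) Let $A_1,A_2$ be orthogonal involutions of a Euclidean space and $W=A_1A_2$. Then $(A_1-A_2)^2=2-W-W^{-1}$. Inserting the eigenvalues $e^{i\phi}$ of $W$ into the Fourier series of $2|\sin(\phi/2)|$ gives
$$|A_1-A_2|=\frac4\pi\sum_{n\ge1}\frac{2-W^n-W^{-n}}{4n^2-1},\qquad\text{where}\quad\sum_{n\ge1}\frac1{4n^2-1}=\frac12 .\tag{2.3}$$

First let $c$ be feasible and $G>1$. Lemma 2.4 gives an even $N$ and a map $x=(x_1,x_2)$ with property (i) and $\|x(a)-x(b)\|^2\le G$. For each $i$ we pair off the indices by repeatedly removing a pair whose $x_i$-distance is maximal among those remaining. When $2j$ indices remain, this pair has squared distance at least $c_i(2j/N)^{2/s}$. Let $\alpha_i$ be the resulting involution, and let $A_i$ be composition with $\alpha_i$. In the $L^2$-norm of the uniform distribution,
$$\|x_i-A_ix_i\|^2\ge\frac2N\sum_{j=1}^{N/2}c_i\Big(\frac{2j}N\Big)^{2/s}\ge c_i\,\frac s{s+2}.$$
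On the other hand,
$$\begin{aligned}\sum_{i=1}^2\|x_i-A_ix_i\|^2&=\frac12\sum_{i=1}^2\|x-A_ix\|^2+\langle x_1,(A_2-A_1)x_1\rangle+\langle x_2,(A_1-A_2)x_2\rangle\\&\le G+\langle x,|A_1-A_2|\,x\rangle\\&=G+\frac4\pi\sum_{n\ge1}\frac{\|x-W^nx\|^2}{4n^2-1}\ \le\ G\Big(1+\frac2\pi\Big).\end{aligned}$$
The last step uses that $W^n$ is composition with a permutation. With $G\downarrow1$ we get the upper bound.

For the lower bound let $X$ be the dihedral group generated by two involutions $\alpha_1,\alpha_2$ whose product has order $L$. Define $A_ie_x=e_{x\alpha_i}$ on $\ell^2(X)$. Let $\Pi_1$ be the projection onto the positive spectral subspace of $A_2-A_1$, and let $\Pi_2=1-\Pi_1$. This is the choice made in Helstrom's test between two quantum states [5].

The map $\psi(x)=2^{-1/2}(\Pi_1e_x,\Pi_2e_x)$ has an image of diameter $1$. All these operators commute with left translations. Writing $\operatorname{tr}$ for the normalized trace, we therefore have for every $x$
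$$c_i:=\|\psi_i(x)-\psi_i(x\alpha_i)\|^2=\tfrac12\operatorname{tr}\big((1-A_i)\Pi_i(1-A_i)\big)=\operatorname{tr}\big(\Pi_i(1-A_i)\big).$$
Now $\operatorname{tr}A_i=0$, and $\operatorname{tr}W^n$ is $1$ if $L$ divides $n$ and $0$ otherwise. By (2.3),
$$c_1+c_2=1+\operatorname{tr}\big(\Pi_1(A_2-A_1)\big)=1+\tfrac12\operatorname{tr}|A_1-A_2|=1+\frac4\pi\sum_{L\nmid n}\frac1{4n^2-1}.$$
This tends to $1+2/\pi$ as $L\to\infty$, and $c$ is feasible by lemma 2.7. ∘

A first consequence is a Bessel inequality for Hausdorff measure. Here $\mathcal H^s$ refers to the norm metric.

**Corollary 2.9** *Let $0<s\le2$. Let $A$ be a Borel subset of a separable Hilbert space and let $\Pi_1,\dots,\Pi_m$ be orthogonal projections with mutually orthogonal ranges. Then*
$$\sum_{i=1}^m\mathcal H^s(\Pi_iA)^{2/s}\le\Big(2+\frac4s\Big)\,\mathcal H^s(A)^{2/s}.$$
*No smaller constant works for all $m$. For $s=1$ the constant $6$ is optimal already for the projections onto the coordinate axes of the spaces $\mathbb R^m$.*

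*Proof:* We may assume $\mathcal H^s(A)<\infty$. The maps $x\mapsto(1+m\varepsilon)^{-1/2}(\Pi_ix,\sqrt\varepsilon\,x)$ define Hilbert distances $d_i$ on $A$ which, together with the norm metric, satisfy S. We have $\mathcal H^s(\Pi_iA)\le(1+m\varepsilon)^{s/2}\int_Aw_i\,d\mathcal H^s$. By propositions 2.6 and 2.8 the vector $(w_i)$ has $\ell^{2/s}$-norm at most $\kappa^{s/2}$ almost everywhere. Since $2/s\ge1$, the triangle inequality for integrals and $\varepsilon\to0$ give the inequality. Optimality follows from the same propositions, with $A$ the image of $(\varphi_1,\dots,\varphi_m)$.

For $s=1$ let $m=N!$ and $v_a=(\tau a)_\tau\in\mathbb R^m$, where $\tau$ runs through the permutations of $\{0,\dots,N-1\}$. Then $|v_a-v_b|^2=mN(N+1)/6$ for $a\neq b$. The set $A$ of all sums $\sum_{n\ge1}N^{-n}v_{a_n}$ projects onto $[0,1]$ on every axis. It is the union of $N$ copies of itself scaled by $1/N$, so
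$$\mathcal H^1(A)^2\le\operatorname{diam}(A)^2\le\frac{mN(N+1)}{6(N-1)^2}.$$
Now let $N\to\infty$. ∘

The loss in these inequalities arises because squared diameters are not additive under orthogonal sums. Variances are, and this suggests another measure. For a finite measure $\rho\neq0$ put
$$\operatorname{Var}_d(\rho)=\tfrac12\,\rho(\Theta)^{-2}\iint d^2\,d\rho\,d\rho .$$

**Definition 2.10** *Let $d$ be a Hilbert distance. A finite Borel measure $\nu$ is $d$-admissible if there is a $\delta>0$ such that*
$$\rho(\Theta)^{2/s}\le2\kappa\operatorname{Var}_d(\rho)$$
*for every nonzero measure $\rho\le\nu$ carried by a set of diameter at most $\delta$. The variance measure is $\mathcal V^{s,d}(E):=\sup\{\nu(E)\mid\nu\text{ is }d\text{-admissible}\}$.*

**Proposition 2.11**

(a) *$\mathcal V^{s,d}$ is a Borel measure. If $\mathcal H^{s,d}$ is σ-finite, then $\mathcal H^{s,d}\le\mathcal V^{s,d}\le\kappa^{s/2}\mathcal H^{s,d}$.*

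(b) *Under condition S the densities $v_i$ of $\mathcal V^{s,d_i}$ and $v$ of $\mathcal V^{s,d}$ w.r.t. $\mathcal H^{s,d}$ satisfy $\sum_iv_i^{2/s}\le v^{2/s}$ almost everywhere.*

*Proof:* (a) Countable subadditivity is clear. Minorants of admissible measures are admissible. So are finite sums of admissible measures carried by disjoint compact sets, since a set of small diameter meets at most one of these sets. By inner regularity $\mathcal V^{s,d}$ is superadditive on disjoint Borel sets, hence a measure.

An admissible $\nu$ satisfies $\nu(B)\le\kappa^{s/2}\operatorname{diam}_d(B)^s$ for Borel sets of small diameter, because $\operatorname{Var}_d(\nu|_B)\le\frac12\operatorname{diam}_d(B)^2$. This gives the upper bound.

For the lower bound take $E,E',t,\delta$ as in lemma 2.1, and put $\nu=t^{-1}\mathcal H^{s,d}|_{E'}$. If $\rho\le\nu$ is carried by a set of diameter at most $\delta$, then $\rho(B)\le\operatorname{diam}_d(B)^s$ for all Borel sets $B$. Lemma 2.3 with $c_i=\rho(\Theta)^{2/s}$ and $\varepsilon=0$ shows that $\nu$ is admissible. Let $t\downarrow1$ and $\eta\downarrow0$, and use σ-finiteness.

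(b) Write $\lambda=\mathcal H^{s,d}$. If the assertion fails, there are $t>1$, numbers $b_i\ge0$ and a set $E$ with $0<\lambda(E)<\infty$ on which
$$v<b:=\Big(t^{-1}\sum_ib_i^{2/s}\Big)^{s/2},\qquad v_i>b_i\ \text{ whenever }b_i>0 .$$
If $b_i>0$, some $d_i$-admissible measure gives $E$ more mass than $b_i\lambda$ does. By (a) it has a $\lambda$-density, which exceeds $b_i$ on a subset of $E$ of positive measure. Shrinking $E$ in this way for one $i$ after another, we may assume that $b_i\lambda|_E$ is $d_i$-admissible for all $i$.

Let $0\ne\rho\le b\lambda|_E$ be carried by a set of small $d$-diameter. Applying admissibility to the measures $(b_i/b)\rho$ and adding, we get
$$t\,\rho(\Theta)^{2/s}=\sum_i(b_i/b)^{2/s}\rho(\Theta)^{2/s}\le2\kappa\sum_i\operatorname{Var}_{d_i}(\rho)\le2\kappa t\operatorname{Var}_d(\rho).$$
So $b\lambda|_E$ is $d$-admissible, which contradicts $v<b$ on $E$. ∘

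## 3 Minkowski's inequality for Hausdorff measures with respect to Hellinger and Kullback-Leibler distances

Let $\mathcal F_i=\{P_{i,\vartheta}\mid\vartheta\in\Theta\}$ be dominated by a σ-finite measure $\mu_i$, with densities $p_{i,\vartheta}$, and put $\Phi_i(\vartheta)=\sqrt{p_{i,\vartheta}}\in L^2(\mu_i)$. The Hellinger and Kullback-Leibler distances of $\mathcal F_i$ are
$$d_i(\vartheta,\vartheta')=\|\Phi_i(\vartheta)-\Phi_i(\vartheta')\|_2,\qquad\mathcal K_i(\vartheta,\vartheta')=\int p_{i,\vartheta}\ln\frac{p_{i,\vartheta}}{p_{i,\vartheta'}}\,d\mu_i .$$
Symbols without the index $i$ refer to the product experiment. We use the following conditions.

**A1:** $\Theta$ is a standard Borel space, and each $\Phi_i$ is an injective Borel map with separable range.

**A2:** The measure $\mathcal H^{s,d}$ is σ-finite.

**C1:** $\Theta\subset\mathbb R^k$ is open, and each $\Phi_i$ is injective and locally Lipschitz.

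A1 and A2 are the standing conditions, while C1 is the regularity condition of [2]. Under C1 the map $\Phi$ is differentiable almost everywhere, and
$$\mathcal H^{k,d}=\omega_k^{-1}\sqrt{\det I}\;\lambda^k,\qquad I=4\,D\Phi^*D\Phi,\tag{3.1}$$
where $\lambda^k$ is Lebesgue measure and $\omega_k$ is the volume of the unit ball (cf. [2, Theorem 3.3(a)]).

Hellinger affinities multiply, that is $1-d^2/2=\prod_i(1-d_i^2/2)$. Consequently
$$\sum_id_i^2\le-2\ln(1-d^2/2),$$
so A1 and A2 imply S. Let $C(s,m)$ be the least constant such that
$$\sum_{i=1}^m\Big(\frac{d\mathcal H^{s,d_i}}{d\mathcal H^{s,d}}\Big)^{2/s}\le C(s,m)\qquad\mathcal H^{s,d}\text{-almost everywhere}$$
for all systems of $m$ experiments satisfying A1 and A2.

For Kullback-Leibler distance we need the fact that on a finite parameter set it is essentially arbitrary. This is known (cf. [12]). We prove the version for Poisson observations, whose distances can be rescaled by multiplying the means.

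**Lemma 3.1** *Let $h$ be a function on $\{1,\dots,N\}^2$ which is zero on the diagonal and positive elsewhere. Then $h$ is a limit of Kullback-Leibler distances of experiments with parameter set $\{1,\dots,N\}$, each consisting of finitely many independent Poisson variables with positive means.*

*Proof:* The distance between Poisson laws with means $u,u'$ is $u\ln(u/u')-u+u'$, which is homogeneous of degree one. Fix $a\ne b$. Consider one Poisson variable with mean $L^{-1}$ at the parameter $a$, mean $L^{-1}e^{-L}$ at $b$, and mean $L^{-3/2}$ at all other parameters. As $L\to\infty$, its distance tends to $1$ at the ordered pair $(a,b)$ and to $0$ at every other ordered pair. Multiply these means by $h(a,b)$, and take one independent variable for each ordered pair. ∘

**Theorem 3.2** *Let $s>0$.*

(a) *Under A1 and A2, for any number $m$ of experiments,*
$$\sum_{i=1}^m\Big(\frac{d\mathcal H^{s,d_i}}{d\mathcal H^{s,d}}\Big)^{2/s}\le2+\frac4s\qquad\mathcal H^{s,d}\text{-almost everywhere}.$$
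*Moreover $C(s,m)\to2+4/s$ as $m\to\infty$.*

(b) *We have $1+\frac2\pi\le C(s,2)\le(1+\frac2s)(1+\frac2\pi)$. In particular $C(s,2)\to1+\frac2\pi$ as $s\to\infty$.*

(c) *If $m\le1+2/s$, there are experiments satisfying A1 and A2 for which $\mathcal H^{s,d_1}=\dots=\mathcal H^{s,d_m}=\mathcal H^{s,d}$ is a probability measure. Hence $C(s,m)=m$.*

(d) *For every $m$ there are experiments satisfying A1, with finite Kullback-Leibler distances, for which $\mathcal H^{s/2,\mathcal K_1}=\dots=\mathcal H^{s/2,\mathcal K_m}=\mathcal H^{s/2,\mathcal K}$ is a probability measure on the Borel sets.*

*Proof:* Proposition 2.6(a) gives $C(s,m)\le M(s,m)$. Conversely let $c\ne0$ be feasible, and take $\varphi_i=(\varphi_{ij})_{j\ge1}$ from proposition 2.6(b). The Gaussian sequence experiments
$$P_{i,\vartheta}=\bigotimes_{j\ge1}N\big(2\varphi_{ij}(\vartheta),1\big)$$
are dominated by the standard Gaussian product measure. They satisfy
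$$d_i^2=2\big(1-e^{-f_i/2}\big),\qquad d^2=2\big(1-e^{-f/2}\big),$$
where $f_i(\vartheta,\vartheta')=\|\varphi_i(\vartheta)-\varphi_i(\vartheta')\|^2$ and $f=\sum_if_i$. Since $2(1-e^{-u/2})\sim u$ as $u\to0$, we obtain $c_i^{s/2}\nu\le\mathcal H^{s,d_i}\le\mathcal H^{s,d}\le\nu$. Thus A1 and A2 hold, $\mathcal H^{s,d}\neq0$, and $w_i^{2/s}\ge c_i$ almost everywhere. Therefore $C(s,m)=M(s,m)$, and (a) to (c) follow from proposition 2.8.

For (d) let $0<\varepsilon<1$. Following Erdős [3], colour the two-element subsets of $\{1,\dots,N\}$ independently and uniformly with $m$ colours. Put $l=\lceil\varepsilon^{s/2}N\rceil$. The probability that some set of at least $l$ points misses a colour is at most $m2^N(1-1/m)^{l(l-1)/2}$, which tends to $0$ as $N\to\infty$. For large $N$ fix a colouring with no such set.

For $a\ne b$ let $h_i(a,b)=1+2\varepsilon$ if $\{a,b\}$ has colour $i$, and $h_i(a,b)=2\varepsilon$ otherwise. By lemma 3.1 there are Poisson experiments whose distances $g_i$ differ from $h_i$ by at most $\varepsilon$. Then $\sum_ig_i\le1+3m\varepsilon$. A set $S$ with $|S|\ge l$ has $g_i$-diameter at least $1$. A set with $2\le|S|<l$ has $g_i$-diameter at least $\varepsilon\ge(|S|/N)^{2/s}$.

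Make this choice for a sequence $\varepsilon_n\to0$, with $N_n\to\infty$. The hypotheses of lemma 2.5 then hold with $c_i=1$. Let $P_{i,\vartheta}$ be the product over $n$ of the laws of the $i$-th Poisson experiment of stage $n$ at the parameter $\vartheta_n$, with all means multiplied by $r_{n-1}^2$. Then $\mathcal K_i=f_i$ and $\mathcal K=f$. These distances are finite, so each family is dominated by any one of its members. They are positive off the diagonal, and $d_i^2\le\mathcal K_i$ shows that $\Phi_i$ is continuous. So A1 holds, and lemma 2.5 completes the proof. ∘

**Remark:** In dimension $s=1$, three independent experiments can each have the same nonzero, finite Hellinger Hausdorff measure as their product, but seven cannot. For two experiments this is possible if $s\le2$ and impossible if $s\ge10$.

**Remark:** For $s>1$ the Gaussian examples can be taken to be continuous families on $\Theta=[0,1]$. Embed the Cantor space in $[0,1]$ so that it contains the endpoints and its cylinders of level $n$ have length at most $r_n^2$. Append the coordinate $\vartheta$ to each $\varphi_i$, and interpolate linearly across the gaps. The lower bounds of lemma 2.5 persist, and the squared diameters of the cylinders grow by $o(r_n^2)$. The gaps contribute countably many segments, which are $\mathcal H^s$-null.

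Finally we show that the variance measure extends Jeffreys' prior and preserves (1.1) at the least possible cost.

**Theorem 3.3** *For experiments satisfying A1 and A2, the variance measure w.r.t. Hellinger distance has the following properties.*

(a) *$\mathcal H^{s,d}\le\mathcal V^{s,d}\le(2+4/s)^{s/2}\,\mathcal H^{s,d}$.*

(b) *$\sum_i(d\mathcal V^{s,d_i}/d\mathcal V^{s,d})^{2/s}\le1$ almost everywhere for every product of $m$ experiments.*

(c) *Under C1 we have $\mathcal V^{k,d}=\omega_k^{-1}\sqrt{\det I}\,\lambda^k$.*

*No assignment of measures to these experiments satisfies (b) together with (a) with a smaller upper constant.*

*Proof:* Parts (a) and (b) follow from proposition 2.11.

For (c) let $s=k$ and let $\nu$ be admissible. By (a) and (3.1), $\nu=u\lambda^k$ with $u=0$ almost everywhere on $\{\det I=0\}$. Let $\vartheta_0$ be a Lebesgue point of $u$ at which $\Phi$ is differentiable, $\det I(\vartheta_0)>0$ and $u(\vartheta_0)>0$. Consider the ellipsoids $A_r=\{\vartheta\mid\|D\Phi(\vartheta_0)(\vartheta-\vartheta_0)\|_2\le r\}$. The variance is at most the mean squared distance from $\Phi(\vartheta_0)$. Hence, as $r\to0$,
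$$\nu(A_r)=(1+o(1))\frac{u(\vartheta_0)\,\omega_k(2r)^k}{\sqrt{\det I(\vartheta_0)}},\qquad\operatorname{Var}_d(\nu|_{A_r})\le\Big(\frac k{k+2}+o(1)\Big)r^2 .$$
Since $2\kappa\frac k{k+2}=4$, admissibility gives $u(\vartheta_0)\le\omega_k^{-1}\sqrt{\det I(\vartheta_0)}$. Thus $\mathcal V^{k,d}\le\mathcal H^{k,d}$, and (a) gives equality.

Suppose finally that an assignment satisfies (b) and lies between the Hausdorff measure and $C^{s/2}$ times the Hausdorff measure. For a product experiment let $u_i$ and $u$ be the densities of the assigned measures w.r.t. $\mathcal H^{s,d}$. Then
$$\sum_iw_i^{2/s}\le\sum_iu_i^{2/s}\le u^{2/s}\le C .$$
So $C\ge C(s,m)$ for all $m$, and theorem 3.2(a) yields $C\ge2+4/s$. ∘
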